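# Asymptotically Exact Data Movement Bounds for Parallel Vector Programs without Recomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elango, Rastello, Pouchet, Ramanujam and Sadayappan introduced a pebble game for parallel machines with a memory hierarchy, and bounded the traffic at each level separately. We replace their vertical bound by an asymptotically exact one for *vector programs*: fixed sequences of vector updates, nearest-neighbor stencil products and reductions on a grid of $n^d$ points. The new bound constrains all levels jointly, and load-balanced schedules attain it at all levels at once, up to $o(n^d)$. As in their work, the hierarchy is inclusive and recomputation is forbidden. The schedules choose the order of summation, and need the memory sizes and the number of points per processor to grow.

For Conjugate Gradient, the optimal traffic per point and iteration tends, over many iterations, to $\max(8-3\sigma,\,7-2\sigma,\,6-\frac32\sigma,\,0)$ at a level that can hold $\sigma$ vectors. For $m$ steps of GMRES with caches much smaller than a vector, it is $m^2+O(m)$ per point. For the 9-point Jacobi method on large grids with many time steps, we raise their lower bound constant from $0.18$ to $6.11$ and give a schedule with constant $6.93$.

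## 1 Introduction

Parallel machines perform arithmetic much faster than they move data, so the speed of an iterative solver is usually set by its memory traffic. A lower bound on that traffic tells a designer how much bandwidth the solver needs. Since this is a comparison of two numbers, constant factors matter. It also matters whether one schedule can meet the bounds for different levels of the machine.

Elango et al. [1] studied these questions with the parallel red-blue-white (P-RBW) pebble game. Their vertical I/O theorem bounds the traffic at a level by the sequential I/O complexity for the combined memory of that level. They applied it to Conjugate Gradient (CG), GMRES and the Jacobi method. The resulting bounds are not sharp, and the theorem does not relate one level to another.

We work in the same game, so values are never recomputed. The grid has $n^d$ points, $S$ is the size of one memory at the level considered, and $\sigma$ is the combined capacity of that level divided by $n^d$. Our contributions are the following.

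- **An exact vertical theorem.** For every fixed vector program, we determine the achievable combinations of traffic at all levels, up to $o(n^d)$ (Theorems 1 and 2). The lower bound has no error term. The matching schedules choose the summation order and assume growing memories and growing work per processor.
- **CG.** We replace the bound of $6-4\sigma$ transfers per point and iteration by the optimal function of $\sigma$, up to a start-up term. We also show that the optima of two levels can be incompatible (Theorem 3). For the $3^d$-point stencil with $d\ge2$, we find the leading constant of the traffic that remains in long runs when $\sigma>4$ and $1\ll S\ll n^d$ (Theorem 4).
- **GMRES.** For $m$ steps and $\sigma\to0$, we replace the bound $6mn^d$ by $m^2n^d$ and match its leading term (Theorem 5).
- **Jacobi.** For the $3^d$-point stencil with $d\ge2$, we determine the leading constant within a factor $1.18$, for large $S$ and sufficiently large grids and iteration counts (Theorem 6). We do not obtain the exact constant.

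## 2 Background

### 2.1 Computational Model

A computational directed acyclic graph (CDAG) has a vertex for each input and each operation, and an edge from each value to each operation that uses it. Some vertices are outputs.

Let $E$ be a set of non-input vertices. We write $\mathrm{In}(E)$ for the vertices outside $E$ with a successor in $E$. We write $\mathrm{Out}(E)$ for the vertices of $E$ that are outputs or have a successor outside $E$.

### 2.2 The Parallel Red-Blue-White Pebble Game

The machine has $L$ levels, with $N_l$ storage *units* at level $l$. The $P=N_1$ units of level 1 belong to the processors. Each unit of level $l>1$ has $N_{l-1}/N_l$ children. Beyond level $L$ there is unbounded external storage, represented by blue pebbles.

A unit *holds* a vertex if it or one of its descendants has a red pebble on that vertex. The hierarchy is inclusive: a level-$l$ unit holds at most $S_l$ vertices. We assume that $N_1S_1\le\dots\le N_LS_L$ and that $S_1$ exceeds every in-degree.

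**Definition 1 (P-RBW game [1]).** The inputs start in external storage. A move does one of the following.

- It copies a value between a unit and its parent, between two level-$L$ units, or between a level-$L$ unit and external storage.
- It *fires* a non-input vertex on a processor that holds all its predecessors. The processor then holds the vertex. No vertex fires twice.
- It deletes a red pebble.

At the end, all non-input vertices must have fired and all outputs must be in external storage.

A *transfer* of a unit $X$ is a copy between $X$ and anything other than a child of $X$. It is a *load* if $X$ receives the value and a *store* if $X$ sends it. A copy between two level-$L$ units is a transfer of both.

Let $Q(X)$ be the number of transfers of $X$, and let $Q_l$ be the sum of $Q(X)$ over level $l$. Some level-$l$ unit makes at least $Q_l/N_l$ transfers. For $l<L$, some unit of level $l+1$ exchanges at least $Q_l/N_{l+1}$ values with its children.

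### 2.3 Earlier Bounds

The proofs in [1] count transfers in both directions, and we read its statements that way. Its vertical theorem [1, Theorem 5] says that
$$Q_l\ge IO_1(C,N_lS_l),\tag{1}$$
where $IO_1(C,S)$ is the sequential I/O complexity of the CDAG $C$ with memory $S$. Its Theorems 6 and 7 apply the partitioning method of Hong and Kung [2] to single units.

We will also use the following result of Ruzsa [3], in the form stated in [4, Theorem 2].

**Lemma 1 (Lattice isoperimetry).** Let $Z\subset\mathbb Z^k$ be a finite set that contains $0$ and generates $\mathbb Z^k$. Let $\omega$ be the volume of its convex hull. For finite $Y\subset\mathbb Z^k$, as $|Y|\to\infty$,
$$|Y+Z|-|Y|\ge(1-o(1))\,k\,\omega^{1/k}|Y|^{1-1/k}.$$

## 3 Vector Programs and Plans

Consider the fragment
$$\alpha=\langle p,v\rangle,\qquad r'=r-\alpha v,\qquad x'=x+\alpha p.$$
Every entry of $p$ and $v$ is needed both before and after $\alpha$ is known. It must therefore occupy memory at that moment or be loaded again. The min-cut method of [1] counts these entries.

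An exact count must also handle values that cross several reductions, and statements such as the update of $x$ that can be postponed. These choices may differ from one grid point to another. We describe the choices available at a single point, and then mix them.

### 3.1 Vector Programs

Let $G=\{0,\dots,n-1\}^d$ with $n\ge2$, and put $\sigma_l=N_lS_l/n^d$.

**Definition 2 (Vector program).** A vector program is a finite single-assignment sequence of statements on scalars and on vectors indexed by $G$. There are three kinds of statement.

- A *vector statement* defines a vector $u$, with one vertex $u[z]$ for each $z\in G$. This vertex may read scalars. For each operand vector $w$, it reads $w[z]$ and possibly other entries $w[z']$ with $\|z'-z\|_\infty=1$.
- A *reduction* adds up the entries of a vector, called its *summand*. The summand is defined by a vector statement, has no other use, and is not an output.
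- A *scalar statement* computes a scalar from scalars.

Every input vector is read, and no input is an output.

A dot product is thus a vector statement followed by a reduction. As in [1], matrix coefficients are constants of the program. Each choice of binary summation trees gives a CDAG, and a *game for the program* is a game on any of these CDAGs. Our lower bounds hold for every choice.

### 3.2 Plans

An *ordering* is a list $\rho_1,\dots,\rho_R$ of the reductions that respects their dependences. Informally, phase $j$ is the period in which exactly $j$ reductions are complete.

**Definition 3 (Plan).** A plan for an ordering gives each vector statement $u$ a phase $\phi(u)\in\{0,\dots,R\}$ such that:

- **P1** $\phi(w)\le\phi(u)$ if $w$ is a non-input operand of $u$;
- **P2** $\phi(u)\ge i$ if $u$ depends, directly or indirectly, on $\rho_i$;
- **P3** $\phi(u)<i$ if $u$ is the summand of $\rho_i$.

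The *access phases* of a vector are the phases of the vector statements that define or read it. Two consecutive access phases $j<j'$ form a *gap*, which *spans* $\rho_{j+1},\dots,\rho_{j'}$.

The plan also gives each gap a *height* in $\{0,\dots,L\}$. A gap is *evicted at level $l$* if its height is at least $l$, and *kept at level $l$* otherwise.

The cost of a vector at level $l$ is its number of gaps evicted at that level, plus one if it is an input, is an output, or has such a gap. For a plan $\pi$, let $\mathrm{cost}_l(\pi)$ be the total over all vectors. Let $\mathrm{mem}_{l,i}(\pi)$ be the number of gaps that span $\rho_i$ and are kept at level $l$.

A *mixture* $\mu$ is a probability distribution on the plans for one ordering. We extend $\mathrm{cost}$ and $\mathrm{mem}$ to mixtures by taking expectations. A mixture is *admissible* if
$$\mathrm{mem}_{l,i}(\mu)\le\sigma_l\qquad\text{for all }l\text{ and }i.$$
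The set of plans is finite and independent of $n$. For each ordering, optimizing a weighted sum of the costs over admissible mixtures is therefore a linear program of fixed size.

## 4 I/O Bounds for Parallel Machines

### 4.1 Lower Bound for Vertical Data Movement

**Theorem 1 (Joint vertical I/O cost).** For every game for a vector program, there is an admissible mixture $\mu$ such that
$$Q_l\ge n^d\,\mathrm{cost}_l(\mu)\qquad\text{for all }l=1,\dots,L.$$

*Proof.* Order the reductions by the moments at which they complete. We extract a plan $\pi_z$ from each point $z\in G$. Let $\phi(u)$ be the number of reductions completed before $u[z]$ fires. The dependences of the CDAG imply P1–P3.

Consider a gap $j<j'$ of a vector $w$. Among the vertices at point $z$ that define or read $w[z]$, take the last to fire in phase $j$ and the first to fire in phase $j'$. Call the time between these two firings the *interval* of the gap. The height of the gap is the largest $l$ such that, at some moment of the interval, no level-$l$ unit holds $w[z]$. If there is no such $l$, the height is $0$.

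Suppose the gap is kept at level $l$ and spans $\rho_i$. Then some level-$l$ unit holds $w[z]$ when $\rho_i$ completes. At most one gap of $w$ spans $\rho_i$, so
$$\sum_z\mathrm{mem}_{l,i}(\pi_z)\le N_lS_l.$$

Suppose instead that the gap is evicted at level $l$. A unit holds everything its descendants hold, so at some moment of the interval no level-$l$ unit holds $w[z]$. Some level-$l$ unit holds it at the end of the interval. The value cannot be recomputed, so a level-$l$ unit loads it during the interval. Different gaps of $w$ have disjoint intervals and give different loads.

If $w$ is an input, there is a further load before its first access. If $w$ is not an input, and is an output or has a gap evicted at level $l$, then $w[z]$ must leave the level-$l$ unit below which it fired. This is a store.

All the transfers counted are distinct, so $Q_l\ge\sum_z\mathrm{cost}_l(\pi_z)$. Take $\mu$ to be the distribution of $\pi_z$ for uniform $z$. $\square$

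The proof uses only the edges from $w[z]$ to $u[z]$ and those through scalars. The bound therefore also holds for products with any sparse matrix that has a nonzero diagonal.

For applications, a dual form is convenient. At each level $l$, give every reduction a nonnegative *price*, and let $y_l$ be the sum of these prices. The *charge* of a vector at level $l$ is its cost plus the prices of the reductions spanned by its kept gaps.

**Corollary 1 (Prices).** Let $\Lambda$ be a set of levels. Suppose that, for every ordering and every plan, the charges of all vectors at the levels in $\Lambda$ add up to at least $c$. Then every game satisfies
$$\sum_{l\in\Lambda}Q_l\ge n^d\Big(c-\sum_{l\in\Lambda}\sigma_ly_l\Big).$$

*Proof.* Average the hypothesis over the mixture of Theorem 1. By admissibility, the prices contribute at most $\sigma_ly_l$ at level $l$. $\square$

### 4.2 Matching Schedules

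**Theorem 2 (Attainability).** Fix a vector program, $d$ and $L$, and let $s=\min(S_1,n^d/P)\to\infty$. For every admissible mixture $\mu$, there is a game for the program in which, for all $l$, every level-$l$ unit $X$ satisfies
$$Q(X)\le\big(\mathrm{cost}_l(\mu)+o(1)\big)\,n^d/N_l.$$
Each processor fires at most a fraction $(1+o(1))/P$ of the non-input vertices.

*Proof.* Implied constants depend only on the program, $d$ and $L$. Number the vector statements $1,\dots,D$ in program order.

*Distributing the plans.* Choose an integer $b\to\infty$ with $b^d=o(s)$. Divide $G$ into cubes indexed by $\lfloor z/b\rfloor$, some of them truncated. There are $K=(1+o(1))n^d/b^d$ cubes, and $K/P\to\infty$. Deal them cyclically to the processors, in lexicographic order.

Mix into $\mu$, with weight $\varepsilon$, a plan whose heights all equal $L$. The new mixture $\mu'$ has $\mathrm{mem}_{l,i}(\mu')\le(1-\varepsilon)\sigma_l$, and its costs exceed those of $\mu$ by $O(\varepsilon)$.

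Assign plans to the cubes of each processor so that, for every $k$, each plan $\pi$ occurs $k\mu'(\pi)+O(1)$ times among the first $k$ cubes. To do so, always choose the plan furthest behind its target. No plan then exceeds its target by more than one, so none lags by more than the number of plans.

*Phases.* Adjacent cubes may have conflicting plans, so we modify the phases near cube boundaries. Let $\phi_0$ be the pointwise minimum of all phase functions for the ordering. It also satisfies P1–P3.

Let $\delta(z)$ be the $\ell_\infty$ distance from $z$ to the nearest lattice point outside its cube. Call $u[z]$ *early* if $\delta(z)\le D-u$. An early vertex fires in phase $\phi_0(u)$. Any other vertex fires in the phase given by the plan of its cube.

Consider an edge from a non-input vertex $w[z']$ to $u[z]$, so that $w<u$.

- If $u[z]$ is early, then $\delta(z')\le\delta(z)+1\le D-w$, so $w[z']$ is early.
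- If $z$ and $z'$ lie in different cubes, then $\delta(z')=1\le D-w$, so $w[z']$ is again early.

Thus either $w[z']$ is early or both vertices follow the same plan. In both cases the phase does not decrease along the edge.

*Order within a phase.* Put $u[z]$ in the *tile* with index $\lfloor(z+u\mathbf 1)/b\rfloor$, capping each coordinate at the largest cube index. Along the edge above, $z'+w\mathbf 1\le z+u\mathbf 1$ in every coordinate. In each phase we may therefore visit the tiles in lexicographic order, and fire the vertices of that tile and phase in statement order.

A tile is executed by the owner of the cube with the same index. Summand entries are added to running sums as they are produced. By P3, the reductions $\rho_1,\dots,\rho_j$ are complete before phase $j$. Scalar statements are evaluated between phases, as soon as their operands are known. By P2, every scalar is then ready when it is needed.

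*Moving the values.* Call $z$ a *core point* if $\delta(z)>D+1$. All accesses to a value $w[z]$ at a core point occur in the tile of its own cube, in exactly the access phases of that cube's plan.

Let $H$ be the largest height of a gap of $w$, or $0$ if there is no gap. For inputs and outputs, put $H=L$. Regard external storage as level $L+1$, and treat $w[z]$ as follows.

- When it is produced, copy it to levels $2,\dots,H+1$. If it is an input, load it through all levels at its first access.
- After a visit that opens a gap of height $\eta$, delete its copies at levels $1,\dots,\eta$.
- In the visit that closes this gap, restore those copies from level $\eta+1$.
- After its last access, delete all its red pebbles.

The number of level-$l$ transfers of $w[z]$ is exactly the level-$l$ cost of $w$.

All other values, including scalars and running sums, stay in external storage between visits. They cause $O(b^{d-1})$ transfers per visit at each level. Each processor has $(1+o(1))K/P$ cubes, with plan frequencies $\mu'+o(1)$. Hence each level-$l$ unit makes at most $(\mathrm{cost}_l(\mu)+O(\varepsilon)+o(1))n^d/N_l$ transfers.

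*Capacity.* During phase $j$, a cube with plan $\pi$ occupies at most $b^d\,\mathrm{mem}_{l,j}(\pi)$ words at level $l$ before its visit, and at most $b^d\,\mathrm{mem}_{l,j+1}(\pi)$ after it. Here $\mathrm{mem}_{l,0}=\mathrm{mem}_{l,R+1}=0$. The visited cubes form an initial part of each processor's list, and the current visit needs $O(b^d)$ words. A level-$l$ unit therefore holds at most
$$\frac P{N_l}\Big((1-\varepsilon)\sigma_l\lceil K/P\rceil b^d+O(b^d)\Big)\le(1-\varepsilon+o(1))S_l$$
values, where we used $PS_1\le N_lS_l$.

Letting $\varepsilon\to0$ slowly enough gives both the capacity and the traffic bounds. Finally, a tile has at most $(b+D)^d$ vertices per statement, which gives the load balance. $\square$

Theorems 1 and 2 together characterize the traffic of a fixed vector program. In the regime of Theorem 2, no valid lower bound, including (1), can improve on Theorem 1 by more than $o(n^d)$. Section 5.1 shows that (1) can be weaker by $\Omega(n^d)$.

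### 4.3 Lower Bound for a Single Unit

When the traffic per iteration is $o(n^d)$, we need the capacity of individual units. The next lemma is the segment argument of [2], with freely chosen segments as in [5], and with the contributions of loads and stores added. It applies to both vertical and horizontal links.

**Lemma 2 (Two-sided segments).** Split the sequence of vertices fired below a level-$l$ unit $X$ into consecutive blocks $E_1,E_2,\dots$. Then
$$Q(X)\ge\sum_i\max\big(0,\ |\mathrm{In}(E_i)|+|\mathrm{Out}(E_i)|-2S_l\big).$$

*Proof.* Cut the game just after the last firing of each block. A vertex of $\mathrm{In}(E_i)$ is held by $X$ at the start of segment $i$ or is loaded during it. A vertex of $\mathrm{Out}(E_i)$ that is not stored during the segment has never left $X$ and is still needed. It is therefore held at the end of the segment. $\square$

## 5 Evaluation

### 5.1 Conjugate Gradient (CG)

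We analyze the main loop of the algorithm considered in [1]. The inputs are $x_0,r_0,p_0$ and the scalar $\gamma_0$, and the output is $x_T$. For $k=0,\dots,T-1$, with $T\ge3$:
$$\begin{aligned}
v_k&=Ap_k, &\alpha_k&=\langle p_k,v_k\rangle,\\
x_{k+1}&=x_k+(\gamma_k/\alpha_k)p_k, & r_{k+1}&=r_k-(\gamma_k/\alpha_k)v_k,\\
\gamma_{k+1}&=\langle r_{k+1},r_{k+1}\rangle, & p_{k+1}&=r_{k+1}+(\gamma_{k+1}/\gamma_k)p_k.
\end{aligned}$$
Each entry of each displayed vector is one vertex. Define
$$f(\sigma)=\max\big(8-3\sigma,\ 7-2\sigma,\ 6-\tfrac32\sigma,\ 0\big).$$

#### 5.1.1 Vertical data movement cost

**Theorem 3 (Vertical I/O cost of CG).**

(a) Every game satisfies $Q_l\ge(f(\sigma_l)T-16)\,n^d$ at every level $l$.

(b) For fixed $T$ and any one level $l$, in the regime of Theorem 2, some game satisfies $Q_l\le(f(\sigma_l)T+4+o(1))\,n^d$.

(c) For any two levels $l<l'$, every game satisfies
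$$Q_l+Q_{l'}\ge\big((13-3\sigma_l-\sigma_{l'})T-27\big)\,n^d.$$

*Proof.* The ordering is forced: $\rho_{2k+1}=\alpha_k$ and $\rho_{2k+2}=\gamma_{k+1}$. By P1–P3,
$$\phi(p_k)=\phi(v_k)=2k,\qquad\phi(r_{k+1})=2k+1,$$
and each summand is in the phase just before its reduction. Only the phases of the $x_k$ are free. They are nondecreasing, with $\phi(x_{k+1})\ge2k+1$.

For $1\le k\le T-2$, call $k$ *prompt* if $\phi(x_{k+1})\le2k+2$, and *late* otherwise.

(a) Give each $\alpha_k$ a price $a\le2$ and each $\gamma_{k+1}$ a price $g\le1$. A vector with one evicted gap costs 2, and a vector with two costs 3. For $1\le k\le T-2$ we obtain the following charges.

- The gap of $v_k$ spans $\alpha_k$, so $v_k$ is charged at least $a$.
- The two gaps of $r_k$ span $\gamma_k$ and $\alpha_k$, so $r_k$ is charged at least $\min(a+g,\,2+a,\,2+g,\,3)=a+g$.
- If $k$ is prompt, a gap of $p_k$ spans $\alpha_k$ and a gap of $x_{k+1}$ spans $\alpha_{k+1}$. These two vectors are charged at least $2a$ together.
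- If $k$ is late, two different gaps of $p_k$ span $\alpha_k$ and $\alpha_{k+1}$. Then $p_k$ is charged at least $\min(2a,3)$.

For $(a,g)=(2,1)$, $(2,0)$ and $(\frac32,0)$, each $k$ contributes at least $8$, $7$ and $6$ respectively. The prices add up to $(a+g)T$, and Corollary 1 gives the claim.

(b) We use four plans. Gaps of the vectors listed as kept have height $l-1$, and all other gaps have height $L$.

| Vectors kept | $\phi(x_{k+1})$ | $\mathrm{mem}_{l,i}$ at most | $\mathrm{cost}_l$ at most |
|---|---|---|---|
| none | $2T$ | 0 | $8T+4$ |
| $r$ | $2T$ | 1 | $5T+4$ |
| $r,v$ | $2T$ | 2 | $3T+4$ |
| $r,v,p,x$ | $2k+1$ | 4 | $4$ |

When evicted, $v_k$, $r_k$ and $p_k$ cost at most 2, 3 and 3. In the first three plans the $x_k$ have no gaps.

The function $f$ interpolates linearly between $(0,8)$, $(1,5)$, $(2,3)$ and $(4,0)$. A mixture of these plans therefore has memory at most $\sigma_l$ and cost at most $f(\sigma_l)T+4$ at level $l$. It keeps nothing at lower levels, and $\sigma_{l'}\ge\sigma_l$ at higher levels, so it is admissible. Apply Theorem 2.

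(c) At level $l$, use the prices $(a,g)=(2,1)$. By the list in (a), a prompt $k$ contributes at least 9 and a late $k$ at least 8.

At level $l'$, use $(a,g)=(1,0)$. Then $v_k$ and $r_k$ contribute at least 2 together. There are three cases for the other vectors.

- If $k$ is prompt, $p_k$ is charged at least 1. We let $k$ *claim* the gap of $x_{k+1}$.
- If $\phi(x_{k+1})\in\{2k+3,2k+4\}$, then $p_k$ is charged at least 2. We let $k$ claim the gap of the last $x_i$, $i\ge1$, with $\phi(x_i)\le2k+2$. This gap ends in phase $2k+3$ or $2k+4$. It exists unless $\phi(x_1)\in\{2k+3,2k+4\}$, which happens for at most one $k$.
- If $\phi(x_{k+1})\ge2k+5$, the second gap of $p_k$ spans both $\alpha_{k+1}$ and $\alpha_{k+2}$. Then $p_k$ is charged at least 3.

A gap claimed by $k$ spans $\alpha_{k+1}$. Each gap is claimed at most once in each of the first two cases. Whether it is kept or evicted, its vector is therefore charged at least 1 per claim.

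So at level $l'$ a prompt $k$ contributes at least 4 and a late $k$ at least 5, with a total loss of at most 1. The two levels together give at least $13(T-2)-1$. Apply Corollary 1. $\square$

#### 5.1.2 Horizontal data movement cost

When $\sigma_l>4$, the vectors fit in the level as a whole, and a bound based on combined capacity gives no cost per iteration. This is the usual situation for the main memories of a distributed machine. We now apply the liveness argument to each unit separately.

**Theorem 4 (Horizontal I/O cost of CG).** Fix $d\ge2$ and let $A$ have the full $3^d$-point stencil. Put $S=S_l$, and suppose that $S\to\infty$ and $n/S^{1/d}\to\infty$. Every game satisfies
$$Q_l\ge(4d-o(1))\,(4/S)^{1/d}\,n^d(T-2).$$
If $\sigma_l\ge4+\varepsilon$ for a fixed $\varepsilon>0$, some game satisfies
$$Q_l\le(4d+o(1))\,(4/S)^{1/d}\,n^dT+4n^d.$$
The two bounds agree to leading order when $T/S^{1/d}\to\infty$.

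*Proof.* The *home* of a non-input vertex is the level-$l$ unit below which it fires. Call a vertex *moved* if some level-$l$ unit transfers it. An unmoved vertex has the same home as all its successors, and this home holds it until they have fired.

Fix $2\le k\le T-1$. Call $z$ *quiet* if none of
$$p_{k-1}[z],\quad p_k[z],\quad r_k[z],\quad v_k[z],\quad x_k[z]$$
is moved. These five vertices are connected by edges, so they then have a common home.

When $\alpha_k$ completes, this home holds $p_k[z]$, $r_k[z]$ and $v_k[z]$. It also holds $x_k[z]$ if that vertex has fired, and $p_{k-1}[z]$ otherwise. Hence the number $q_X$ of quiet points with home $X$ is at most $S/4$.

Let $Y_X$ be the set of points $z$ for which $p_k[z]$ is unmoved and has home $X$, so that $|Y_X|\ge q_X$. Every entry of $v_k$ within $\ell_\infty$ distance 1 of $Y_X$ fires below $X$. Therefore $X$ holds, at some time, every entry of $p_k$ within distance 2 of $Y_X$. Each such entry outside $Y_X$ is transferred by $X$: it is loaded if its home is elsewhere, and stored if its home is $X$.

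Replace the points of $Y_X$ by unit cubes. For nonempty $Y_X$, the Brunn–Minkowski inequality gives $|Y_X+\{-2,\dots,2\}^d|\ge(|Y_X|^{1/d}+4)^d$. Thus
$$|Y_X+\{-2,\dots,2\}^d|-|Y_X|\ge4d\,q_X^{1-1/d}\ge4d\,(4/S)^{1/d}q_X.$$
The sets $Y_X$ are disjoint, so points outside $G$ contribute only $O(n^{d-1})$ to the sum of the left sides over $X$.

A moved vertex spoils at most two pairs $(k,z)$, and at most $Q_l$ vertices are moved. Summing over $X$ and $k$ gives
$$Q_l\ge4d\,(4/S)^{1/d}\big((T-2)n^d-2Q_l\big)-O(n^{d-1}T).$$
Rearranging proves the lower bound.

For the upper bound, use the ghost-cell scheme of [1] with cubes of side $b=(1-o(1))(S/4)^{1/d}$, leaving $O(b^{d-1})$ words free. Since $\sigma_l\ge4+\varepsilon$, each cube can have its own unit, which keeps four vectors and updates them in place. In each iteration, such a unit stores at most $2db^{d-1}$ entries of $p_k$, loads at most $(2d+o(1))b^{d-1}$, and transfers $O(1)$ scalars. The inputs and the output add $4n^d$. $\square$

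#### 5.1.3 Analysis

The proof of [1, Theorem 8] gives $6-4\sigma_l$ transfers per point and iteration. This is below $f(\sigma_l)$ for all $\sigma_l<4$, and it vanishes already at $\sigma_l=1.5$.

With the count of 20 operations per point and iteration used in [1], small caches require $0.4$ words per operation instead of $0.3$. To come down to the balance value $0.052$ quoted there for IBM BG/Q, the caches must together hold more than $3.3$ vectors.

Now let $\sigma_l\to0$ and $\sigma_{l'}=4$. Theorem 3(b) with $L=P=1$ shows that (1), even with the exact value of $IO_1$, gives only $8+0$ transfers per point and iteration for the two levels together. Theorem 3(c) gives 9. The reason is that postponing the updates of $x$ saves cache traffic but uses main memory. The value 9 is attained by taking $\phi(x_{k+1})=2k+2$ and all heights equal to $l'-1$.

### 5.2 Generalized Minimal Residual (GMRES)

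We use the form of the algorithm listed in [1], with inputs $x_0$ and $v_0$. For $i=0,\dots,m-1$:
$$w_i=Av_i,\qquad h_{j,i}=\langle w_i,v_j\rangle\quad(0\le j\le i),$$
$$u_i=w_i-\sum_{j\le i}h_{j,i}v_j,\qquad\nu_i=\langle u_i,u_i\rangle,\qquad v_{i+1}=u_i/\sqrt{\nu_i}.$$
Scalar statements then compute coefficients $c_j$, and the output is $x_0+\sum_{j<m}c_jv_j$. Both sums are sequences of vector updates.

#### 5.2.1 Vertical data movement cost

**Theorem 5 (Vertical I/O cost of GMRES).** Every game satisfies
$$Q_l\ge\big(m^2-\tfrac12\sigma_l\,m(m+3)\big)\,n^d.$$
For fixed $m$, in the regime of Theorem 2, one game satisfies $Q_l\le(m^2+6m+2+o(1))\,n^d$ at all levels.

*Proof.* Give price 1 to each of the $m(m+3)/2$ reductions. Every gap then adds at least 1 to the charge.

For each $i\ge j$, the vector $v_j$ is read by the summand of $h_{j,i}$, before $h_{j,i}$ completes. It is read again by an update between $h_{j,i}$ and $\nu_i$. Its reads in step $i+1$ come after $\nu_i$. So $v_j$ has at least $2(m-j)$ access phases, and the number of gaps is at least
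$$\sum_{j=0}^{m-1}\big(2(m-j)-1\big)=m^2.$$
Corollary 1 gives the lower bound.

For the upper bound, take the reductions in program order. Compute $v_i$, $w_i$ and the summands of all $h_{j,i}$ in one phase. Compute $u_i$ and the summand of $\nu_i$ in the phase just before $\nu_i$, and the output in the last phase. Give every gap height $L$.

Then $v_j$ costs $2(m-j)+1$ for $j<m$. Each $w_i$ and each $u_i$ costs 2, while $x_0$ and the output cost 1 each. The total is $m^2+6m+2$, and Theorem 2 applies. $\square$

#### 5.2.2 Analysis

The bound $6mn^d$ of [1] becomes negligible against the arithmetic as $m$ grows. That paper therefore leaves undecided whether GMRES remains bandwidth bound.

The program performs $(2m^2+O(m))n^d$ arithmetic operations on vector entries. When $\sigma_l\to0$, the optimal ratio thus tends to $1/2$ word per operation as $m$ grows. This is about ten times the balance value $0.052$.

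### 5.3 Jacobi Method

Fix a finite stencil $B\subset\mathbb Z^d$ that generates $\mathbb Z^d$ and satisfies $0\in B=-B$. Let $\beta$ be the volume of its convex hull.

The CDAG has vertices $(t,z)$ for $0\le t\le T$ and $z\in G$. For $t\ge1$, the predecessors of $(t,z)$ are the vertices $(t-1,z')$ with $z'\in(z+B)\cap G$. Layer $0$ is the input and layer $T$ is the output. There are no reductions, so we use Lemma 2.

#### 5.3.1 Vertical and horizontal data movement cost

**Theorem 6 (I/O cost of Jacobi).** Fix a level $l$ and put $S=S_l$. Suppose that $S$, $n/S^{1/d}$ and $T/S^{1/d}$ tend to infinity, and that $N_lS=o(n^{d-1}T)$.

(a) Every game satisfies
$$Q_l\ge(1-o(1))\ d\left(\beta\,\frac{2^{d+1}-1}{d+1}\right)^{1/d}\frac{n^dT}{S^{1/d}}.$$

(b) If $d\ge2$ and $B=\{-1,0,1\}^d$, there is a game in which every level-$l$ unit $X$ satisfies
$$Q(X)\le(1+o(1))\ 4d\left(\frac34\right)^{1/d}\frac{n^dT}{N_lS^{1/d}}.$$

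*Proof.* (a) Let $F=\{0\}\cup(\{1\}\times B)\subset\mathbb Z^{d+1}$ and
$$Z=F-F=\big(\{0\}\times(B+B)\big)\cup\big(\{-1,1\}\times B\big).$$
The set $Z$ generates $\mathbb Z^{d+1}$. The section of its convex hull at $t\in[-1,1]$ is $(2-|t|)\operatorname{conv}B$, so the hull has volume
$$\omega=2\beta\,\frac{2^{d+1}-1}{d+1}.$$

Let $\Gamma$ be the set of vertices $(t,z)$ with $z+B+B\not\subseteq G$, so that $|\Gamma|=O(n^{d-1}T)$. Let $E$ be any set of $M=\lceil(2S)^{1+1/d}\omega^{-1/d}\rceil$ non-input vertices, and put
$$Y=E\setminus(\mathrm{Out}(E)\cup\Gamma),\qquad e=|\mathrm{In}(E)|+|\mathrm{Out}(E)|+|E\cap\Gamma|.$$
No vertex of $Y$ lies in layer $T$, and all successors of its vertices lie in $E$. Hence $Y+F\subseteq E$ and $Y+Z\subseteq E\cup\mathrm{In}(E)$. It follows that $|Y+Z|-|Y|\le e$.

If $e<2(d+1)S$, then $|Y|\ge M-e=(1-o(1))M$, and Lemma 1 gives
$$e\ge(1-o(1))(d+1)\,\omega^{1/(d+1)}M^{d/(d+1)}=(1-o(1))\,2(d+1)S.$$
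So this lower bound on $e$ holds for every $E$.

Split the firings below each unit into blocks of $M$ vertices and a remainder. There are at least $n^dT/M-N_l$ full blocks. By Lemma 2,
$$Q_l\ge(n^dT/M-N_l)(2d-o(1))S-|\Gamma|.$$
The hypotheses make the terms in $N_l$ and $\Gamma$ negligible. The claim follows from $2dS/M\sim d\,(\omega/(2S))^{1/d}$.

(b) We use the hybrid hexagonal tiling of Grosser et al. [6], and choose its proportions.

*The tiles.* In the $(t,z_1)$ plane, take the hexagon
$$0\le t<2h,\qquad -h-s_t\le z_1<h+s_t,\qquad s_t=\min(t,\,2h-1-t).$$
Rows $t$ and $t+h$ have total width $6h-2$. The translates of the hexagon by the lattice generated by $(h,3h-1)$ and $(0,6h-2)$ tile the plane.

The hexagon reads $6h$ outside points: $2h+2$ for row $0$, four for each of rows $1,\dots,h-1$, and two for row $h$. All of them lie in hexagons that start earlier. Similarly, $6h-2$ of its own points are read from outside.

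Put $y_i=z_i+t$ for $i\ge2$. Along an edge, each $y_i$ increases by 0, 1 or 2. Cut each of $y_2,\dots,y_{d-1}$ into intervals of length $4h$. A *prism* consists of the non-input vertices with a given hexagon and given intervals.

Execute the prisms by the starting time of their hexagons, and then in lexicographic order of their intervals. Within a prism, proceed by increasing $y_d$ and then by increasing $t$. This order respects all edges.

*Memory.* A full slice of a prism at fixed $y_d$ has
$$M'=h(6h-2)(4h)^{d-2}\sim\tfrac38(4h)^d$$
vertices. A value in row $t$ of a slice is last used in row $t+1$, two slices later. One unit can therefore execute a prism in $2M'+O(h^{d-1})$ words, loading each outside operand once. Choose the largest $h$ for which this fits, so that $4h\sim(4S/3)^{1/d}$.

*Traffic.* Per slice, the sides of the hexagon cause at most $(2+o(1))M'/h$ transfers. Each of the $d-2$ intervals causes two layers of loads and two layers of stores, or at most $(1+o(1))M'/h$ transfers. The total is at most $(d+o(1))M'/h$.

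There are $(1+o(1))n^{d-1}T/M'$ prisms, each with at most $n+2h$ slices. Truncation at the boundary of $G$ does not increase the cost. The prisms that read inputs or produce outputs form a fraction $O(h/T)$ of all prisms, and cost at most a constant factor more. Hence $Q_l\le(d+o(1))n^dT/h$.

The number of prisms divided by $N_l$ tends to infinity. Giving each prism to the unit with the least traffic so far therefore yields the stated bound for every unit. $\square$

#### 5.3.2 Analysis

For the 9-point stencil, the optimal coefficient of $n^2T/\sqrt S$ lies between
$$4\sqrt{7/3}\approx6.11\qquad\text{and}\qquad4\sqrt3\approx6.93.$$
The coefficient in [1, Theorem 10] is $1/(4\sqrt2)\approx0.18$.

For the $3^d$-point stencil, the ratio of our two bounds is
$$\left(\frac{3(d+1)}{8-2^{2-d}}\right)^{1/d}.$$
Direct evaluation shows that it is below $1.18$ for $2\le d\le5$. Beyond that, the base grows by a factor at most $7/6$ per dimension, so the ratio stays below $1.18$. It tends to 1 as $d\to\infty$. The optimal coefficient thus grows like $4d$, while the coefficient in [1] stays below $1/4$.

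## 6 Related Work

Hong and Kung [2] introduced pebbling and partition arguments for I/O complexity. Smith et al. [5] obtained the sharp constant for matrix multiplication by optimizing the segment length. The parallel game, and the idea of counting the live values at the reductions of CG and GMRES, are due to Elango et al. [1]. Theorem 1 refines that idea by following each value across all reductions and levels. Karp et al. [7] adapted the CG bound of [1] to spectral element operators. We know of no earlier sharp bound for the CG loop.

Olivry et al. [8] automated partition and wavefront bounds for affine programs. Eyraud-Dubois et al. [9] strengthened them for repeated reductions and broadcasts. For modified Gram–Schmidt on $m$ vectors of length $n^d\ge S$, they prove that $(n^d-S)m(m-1)/4$ loads are needed. Quadratic growth for orthogonalization was therefore known. Theorem 5 gives the exact leading constant for the GMRES program of [1].

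Kwasniewski et al. [10] report the coefficient 4 for the five-point Jacobi kernel of PolyBench. Their model allows recomputation, and their derivation counts operands brought into fast memory. Theorem 6 counts loads and stores without recomputation, and gives $2\sqrt{14/3}\approx4.32$ per sweep for five points and $6.11$ for nine. Hupp and Jacob [11] used isoperimetry to obtain constants for a single stencil sweep. The new step in Theorem 6(a) is to apply Ruzsa's theorem to the difference set of the space-time dependences. The tiling in part (b) is that of [6].

The ingredients of the schedules in Theorem 2 are familiar. The phases of a plan describe a loop fusion, the tiles come from loop skewing, and gaps between accesses are a standard view of offline caching. Rupp et al. [12] and Kronbichler et al. [13] fuse the vector operations of Krylov solvers, and the latter also postpone updates of $x$. Zhang et al. [14] keep the residual in fast memory across iterations. Our results show that mixtures of such choices are optimal, to leading order, among all schedules of a fixed vector program. Algebraic reformulations, such as pipelined or $s$-step CG, are different programs and are not covered by Theorem 3.

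## 7 Conclusion

For fixed vector programs in the P-RBW game, the leading-order traffic at all levels is determined by mixtures of single-point plans. This gives sharp costs for CG and, with small caches, for GMRES. It also exposes a conflict between levels that separate bounds cannot detect.

Two questions remain open. One is the exact Jacobi constant, which we have located within a factor $3/\sqrt7\approx1.134$ for the 9-point stencil. The other is a comparable characterization for arbitrary CDAGs.
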